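# Efficient Estimation of Treatment Effects under Heterogeneous Partial Interference with Dependent Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Xiong, Liu and Imbens prove that an augmented inverse propensity weighted (AIPW) estimator of direct and spillover effects is efficient when outcomes within a cluster are conditionally independent. We remove this condition. We derive the semiparametric efficiency bound under arbitrary dependence and show that AIPW can exceed it by any factor. The bound is not always attainable uniformly, so we also determine the exact local minimax variance. A restriction involving $k$ outcomes and $l$ exposures can be exploited precisely when the smoothness of the corresponding outcome laws and propensities adds up to more than half the covariate dimension. We construct an estimator that attains this variance, with uniformly valid confidence intervals. In particular, we obtain the optimal variance under the remaining assumptions of Qu et al.

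*Keywords:* Exchangeability, Spillover Effects, Control Variates, Local Minimax Risk

## 1 Introduction

Members of a household or a classroom share shocks that covariates do not record. Their outcomes are therefore rarely independent, even given the treatments and covariates of the whole cluster. Qu, Xiong, Liu and Imbens (2021), henceforth QXLI, study interference that depends on the number of treated neighbors of each type. Their main result, Theorem 2, shows that AIPW is asymptotically normal and efficient, and the efficiency claim assumes conditionally independent outcomes. A remark after the theorem suggests that it can survive without this assumption if the covariance term is modified.

The efficiency claim does not survive. Different assignments can give a neighbor the same exposure, and then they reveal the same potential outcome of that neighbor. Comparing such assignments produces statistics with mean zero. When outcomes are dependent, these statistics are correlated with the AIPW error and can be subtracted from it.

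This paper makes three contributions. First, we find the efficiency bound with no restriction on the dependence, and characterize when AIPW attains it. Second, we find the smallest variance that can be attained uniformly near a given law, and an estimator that attains it. This variance depends on the smoothness of the joint propensities and joint outcome laws of every order. Third, we show that under the remaining assumptions of QXLI the optimal variance can be arbitrarily smaller than that of AIPW or of any linear adjustment, and that it can also be strictly larger than the classical bound.

**Related Works.** Park and Kang (2022) and Lee, Zeng and Hudgens (2022) obtain efficiency bounds for clustered interference without exposure restrictions. Gains from restrictions on conditional means are studied by Park and Kang (2021), by Zhang and Imai (2023) through the bound of Chamberlain (1992), and by Sengupta, Imai and Papadogeorgou (2025). Y. Park (2026) uses the moment conditions behind our control variates to estimate an exposure mapping under a known design. He obtains efficiency within the unit-level moments and leaves the multi-unit moments open.

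Potential outcomes can also be viewed as incomplete data. Projection formulas for such problems go back to Robins, Rotnitzky and Zhao (1994). The closest to our Theorem 1 is Berrett (2024), who treats general missingness patterns with a sample of complete cases, which is never available here. Robins and Ritov (1997) and Young and Shah (2024) show in other models that classical efficiency can conflict with uniform validity. We know of no earlier determination of the attainable variance in the present model.

Several tools are borrowed. The oscillating perturbations and the threshold $d/2$ come from Robins et al. (2009). Products of series residuals are analyzed by Donald and Newey (1994) and Cattaneo, Jansson and Newey (2018). Fitting control variates across independent replications is standard in simulation (Lavenberg and Welch, 1981). Signed extensions of compatible marginals appear in Abramsky and Brandenburger (2011).

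Section 2 describes the model, Section 3 the estimands and the estimator, and Section 4 the main results. Section 5 gives two examples and Section 6 concludes. Proofs are in the appendices.

## 2 Model Setup

### 2.1 General Assumptions

We observe $M$ clusters, each with a fixed number $n$ of units, and there is no interference between clusters. A cluster record is $O=(X,Z,Y)$. Here $X\in[0,1]^d$ stacks all covariates of the cluster, $Z\in\mathcal Z=\{0,1\}^n$ is the assignment, and outcomes lie in $[0,1]$. Write $\pi_z(x)=P(Z=z\mid X=x)$.

**Assumption 1 (Sampling and Overlap).** Clusters are i.i.d. For a constant $c_0>0$, the density of $X$ satisfies $c_0\le f_X\le 1/c_0$, and $\pi_z\ge c_0$ for every $z$.

### 2.2 Conditional Exchangeability

Units are divided into types $\mathcal I_1,\dots,\mathcal I_m$. As in QXLI, the outcome of unit $i$ depends on $z$ only through its exposure $e_i(z)$, which consists of $z_i$ and the number of treated neighbors of each type. A *slice* is the set of assignments with a prescribed number of treated units in each type. Thus $e_i(z)$ records $z_i$ and the slice containing $z$.

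Let $\mathcal D$ be the set of feasible pairs $j=(i,e)$, and let $W=(W_j)_{j\in\mathcal D}$ collect the potential outcomes $W_{(i,e)}=Y_i(e)$. Assignment $z$ reveals the coordinates $S(z)=\{(i,e_i(z)):i\le n\}$. We identify $Y$ with the vector obtained from $W$ by setting the coordinates outside $S(Z)$ to zero.

A nonempty set $S\subset\mathcal D$ is *observable* if $S\subset S(z)$ for some $z$. For such $S$ define
$$D_S(z)=\mathbf 1\{S\subset S(z)\},\qquad p_S(x)=E[D_S(Z)\mid X=x],$$
and put $\mu_j(x)=E[W_j\mid X=x]$. The functions $p_j=p_{\{j\}}$ are the exposure propensities of QXLI. Fix $r\in\{1,\dots,n\}$.

**Assumption 2 (Unconfoundedness of Order $r$).** $W_S\perp Z\mid X$ for every observable $S$ with $|S|\le r$.

QXLI assume $r=1$. The case $r=n$ is the common assumption that the outcome vector under each assignment is unconfounded.

For $\alpha>0$, let $\|F\|_\alpha$ be the usual Hölder norm on $[0,1]^d$, based on derivatives of order less than $\alpha$. Let $\|F\|_0$ be the supremum norm, so that index zero imposes no smoothness. Fix indices
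$$s_1\ge\dots\ge s_n\ge0,\qquad t_0\ge t_1\ge\dots\ge t_r\ge 0,\qquad t_0>d/2 .$$

**Assumption 3 (Smoothness).** The following hold for all observable $S$.

1. $\|p_S\|_{s_l}\le L$ if $|S|\le l$.
2. $\|\mu_j\|_{t_0}\le L$ for every $j$.
3. $\|E[f(W_S)\mid X=\cdot\,]\|_{t_k}\le L$ if $|S|\le k\le r$ and $|f|\le1$.

Let $\mathcal P(L)$ be the set of laws of $O$ allowed by Assumptions 1–3. The smoothness condition of QXLI corresponds to $s_1=t_0>7d/4$, with all other indices zero. Here we read their covariate dimension as the dimension of the argument of $p_j$ and $\mu_j$.

## 3 Semiparametric Estimation with Dependent Outcomes

### 3.1 Estimands

We consider $\theta=\sum_j c_jE[W_j]$ for known constants $c_j$. This includes all the average direct and spillover effects of QXLI. With $\gamma=\sum_jc_j\mu_j$, the AIPW influence function is
$$\phi=\gamma(X)-\theta+\rho_A,\qquad \rho_A=\sum_jc_j\frac{D_j(Z)\{W_j-\mu_j(X)\}}{p_j(X)} .$$
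Write $V_{\rm aipw}=E\phi^2$.

### 3.2 Control Variates

Take an observable $S$ with $|S|\le r$, a function $a$ on $\mathcal Z$ that vanishes where $D_S=0$, a monomial $f$, and a dyadic cube $B$. Define
$$\xi=\mathbf 1\{X\in B\}\,D_S(Z)\{a(Z)-u(X)\}\{f(W_S)-v(X)\},\tag{1}$$
where $u=E[a(Z)\mid X]/p_S$ and $v=E[f(W_S)\mid X]$. This is a function of $O$, and $E[\xi\mid Z,X]=0$. We call $\xi$ *linear* if $S=\{j\}$ and $f(w)=w_j$.

For $l\ge1$, let $\mathcal H_l$ be the span of the $D_S$ with $|S|\le l$. It consists of the functions that are polynomials of degree at most $l$ on each slice. In particular $\mathcal H_n=\mathbb R^{\mathcal Z}$. Let $\mathcal H_0$ be the constants. For $1\le k\le r$ define
$$l(k)=\max\{l\ge1:\ s_l+t_k>d/2\},$$
with $l(k)=0$ if the set is empty, and put
$$\mathcal A_S=\{a\in\mathcal H_{l(|S|)}:\ a=0\text{ where }D_S=0\}.$$
We call $\xi$ *admissible* if it is linear or if $a\in\mathcal A_S$.

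Let $\mathcal C_{\rm lin}\subset\mathcal C_*\subset\mathcal C_r$ be the closed spans in $L^2(P)$ of the linear, the admissible, and all control variates. Let $g_{\rm lin},g_*,g_r$ be the residuals of $\phi$ after projection on these spaces. Their variances satisfy
$$V_r\le V_*\le V_{\rm lin}\le V_{\rm aipw}.$$

### 3.3 Estimators

Enumerate the admissible control variates as $\xi_1,\xi_2,\dots$, taking $a$ from fixed bases with $|a|\le1$. Put $K=\lceil\log M\rceil$ and divide the clusters into $K^8$ batches of size $N=\lfloor M/K^8\rfloor$. Partition $[0,1]^d$ into dyadic cells of side $h$, the smallest dyadic number with $Nh^d\ge\log^2N$. All regressions below are least squares fits on cellwise polynomials of a fixed degree, at least $\max(s_1,t_0)$.

**Step 1.** In each batch and for each $j$, regress $W_j$ on $X$ among clusters with $D_j=1$, using a generalized inverse if needed. Average the fitted function over the whole batch and truncate the result to $[-N,N]$. Call this $\tilde\psi_j$, and put $\tilde\theta=\sum_jc_j\tilde\psi_j$.

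**Step 2.** For $i\le K$, take the clusters of the batch with $X\in B$ and $D_S=1$, where $(B,S,a,f)$ defines $\xi_i$. Stack their values of $a(Z)$ and $f(W_S)$ into vectors $\mathbf a$ and $\mathbf f$. With $H$ the regression projection matrix, put
$$C_i=N^{-1}\mathbf a^\top(I-H)\mathbf f,\qquad \tilde\theta(b)=\tilde\theta-\sum_{i\le K}b_iC_i .$$

**Step 3.** Let $\hat b$ minimize the sample variance of $\tilde\theta(b)$ over the first $K^7$ batches, subject to $\|b\|_1\le K$. The estimator $\hat\theta$ is the mean of $\tilde\theta(\hat b)$ over the remaining batches. Let $\hat V$ be $N$ times the sample variance over those batches.

The procedure uses the smoothness indices, but not $L$ or $c_0$.

## 4 Main Asymptotic Results

We begin with the classical bound. Let $\mathcal N_r$ be the set of laws of $O$ with $\pi_z\ge c_0$ that have the following property: for every observable $S$ with $|S|\le r$, the law of $Y_S$ given $(Z=z,X)$ is the same for all $z$ with $D_S(z)=1$. Assumption 2 implies this property. For $r=1$ the converse also holds, because the unobserved $W_j$ can be drawn from their identified marginal laws.

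**Theorem 1 (Semiparametric Efficiency Bound).** *At every $P\in\mathcal N_r$, the efficient influence function of $\theta$ in $\mathcal N_r$ is $g_r$, whether or not $\pi$ is known. Moreover, $V_r=V_{\rm aipw}$ if and only if, for every observable $S$ with $|S|\le r$,*
$$E[\rho_A\mid W_S,Z,X]\ \text{ does not depend on }Z\text{ on }\{D_S=1\}.\tag{2}$$

No density or nondegeneracy condition is placed on the outcomes.

**Remark 1 (Conditional Independence).** If outcomes are independent given $(Z,X)$, the conditional expectation in (2) equals $\sum_{j\in S}c_j(W_j-\mu_j)/p_j$. All four variances then coincide, and we recover the bound in Theorem 2 of QXLI.

Our main result identifies the variance that can be attained uniformly. For an estimator $\check\theta$, define
$$\mathcal R_M(\check\theta;P,\delta,L)=\sup\big\{M\,E_{P'}(\check\theta-\theta(P'))^2:\ P'\in\mathcal P(L),\ \|P'-P\|_{\rm TV}\le\delta\big\}.$$

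**Theorem 2 (Exact Local Minimax Variance).** *Let $P\in\mathcal P(L_0)$.*

*(a) The estimator of Section 3.3 satisfies*
$$\lim_{\delta\downarrow0}\ \sup_{L\ge L_0}\ \limsup_{M\to\infty}\ \mathcal R_M(\hat\theta;P,\delta,L)\le V_*(P).$$

*(b) Suppose that $P$ satisfies Assumption 1 with a constant larger than $c_0$, and that the laws of $Y$ given $(Z,X)$ are dominated by a single $\sigma$-finite measure. Then for every $\delta>0$,*
$$\sup_{L\ge L_0}\ \liminf_{M\to\infty}\ \inf_{\check\theta}\ \mathcal R_M(\check\theta;P,\delta,L)\ge V_*(P).$$
*If $s_l+t_k\ne d/2$ for all $l,k\ge1$, this holds for each fixed $L>L_0$. If $s_1+t_r>d/2$, it holds even when all exposure propensities $p_j$ are known.*

The dominating measure need not be a product measure, so perfectly dependent outcomes are allowed.

**Theorem 3 (Asymptotic Normality and Inference).** *The interval*
$$\hat\theta\pm z_{1-\alpha/2}\{(\hat V+K^{-1/4})/M\}^{1/2}$$
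*has asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal P(L)$. At each $P\in\mathcal P(L)$ we have $\hat V\le V_*+o_P(1)$. If $s_n>0$, then $\hat V\to V_*$ in probability and*
$$\sqrt M(\hat\theta-\theta)=M^{-1/2}\sum_{c=1}^Mg_*(O_c)+o_P(1)\ \xrightarrow{d}\ N(0,V_*).$$

**Remark 2 (Smoothness Regimes).** If $s_n+t_r>d/2$, then $V_*=V_r$ and the classical bound is attained. If $s_1+t_1\le d/2$, then $V_*=V_{\rm lin}$. Between these extremes the optimal variance changes in steps, while the rate remains $\sqrt M$.

**Remark 3 (The Model of QXLI).** Their assumptions give $r=1$ and $l(1)=1$. The admissible control variates are the linear ones, together with those in which $f$ is arbitrary and $a$ is affine on slices. QXLI also assume that the $p_j$ are invariant under permutations of neighbors' covariates. This does not lower the bound, because Theorem 2(b) holds here with the $p_j$ known. Hence $V_*$ is the optimal variance in their model once conditional independence is dropped.

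## 5 Two Examples

In both examples there is a single type, $Z$ is uniform on $\mathcal Z$, and $X$, $Z$ and $W$ are independent. Exposures are written as (own treatment, number of treated neighbors). Unspecified potential outcomes are zero. The variables $U,U_3,U_4,\dots$ are independent and uniform on $\{0,\frac12,1\}$.

Let $\chi$ be the quadratic with $\chi(\frac12)=1$ and $\chi(0)=\chi(1)=-\frac12$. Then $E\chi(U)=0$, $E\chi(U)^2=\frac12$ and ${\rm Cov}(\chi(U),U)=0$. We use (2) as a test for orthogonality to the control variates built on $S$. By identity (3) below, the test applies to any function with conditional mean zero given $(Z,X)$.

### 5.1 Every Order Can Yield an Unbounded Gain

Let $n=r+2$, let $\theta$ be the direct effect with no treated neighbors, and put $\Psi=\prod_{i=3}^n\chi(U_i)$. With an independent random sign $R$ and $0<\sigma\le1$, set
$$Y_1(1,0)=\tfrac{1+\Psi}2,\quad Y_2(1,0)=\tfrac{1-\Psi}2,\quad Y_3(1,0)=\tfrac{1+\sigma R}2,\quad Y_i(0,1)=U_i\ \ (i\ge3).$$
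Let $1_i$ indicate that only unit $i$ is treated. Then
$$\rho_A=\frac{2^{n-1}}n\{\Psi(1_1-1_2)+\sigma R\,1_3\}.$$

The term $\Psi(1_1-1_2)$ lies in the span of control variates with $S=\{(i,(0,1)):i\ge3\}$ and $a=1_1\in\mathcal H_1$. The term $R\,1_3$ is orthogonal to $\mathcal C_r$. Since $\Psi$ has conditional mean zero given any $r-1$ of the $U_i$, the function $\rho_A$ is orthogonal to all control variates with $|S|<r$. It is also orthogonal to the linear ones. Therefore
$$V_*=\begin{cases}V_r=2^r\sigma^2/n^2,& s_1+t_r>d/2,\\[2pt] V_{\rm lin}=V_{\rm aipw}=(2+2^r\sigma^2)/n^2,& s_1+t_r\le d/2.\end{cases}$$

For $r=1$ this law satisfies the assumptions of QXLI except conditional independence. In their model, $V_{\rm aipw}/V_*=V_{\rm lin}/V_*=1+\sigma^{-2}$, which is unbounded.

### 5.2 Smooth Exposure Propensities Do Not Suffice for the Classical Bound

Let $n=4$ and $r=1$, and let $\theta$ be the direct effect with one treated neighbor. Set $Y_1(1,1)=\{1+\chi(U)\}/2$ and $Y_2(0,2)=U$. In the slice with two treated units, let $E_1=\{Z_1=1\}$ and $E_2=\{Z_2=0\}$. Each contains three assignments, and their union contains four.

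Here $\rho_A=\frac23\chi(U)\mathbf 1_{E_1}$, so $V_{\rm aipw}=1/24$. The function $\frac12\chi(U)\mathbf 1_{E_1\cup E_2}$ passes test (2). It differs from $\rho_A$ by $\chi(U)(a_1+a_2)$, where $a_i$ is supported on $E_i$ and has mean zero; such a splitting exists because $E_1$ and $E_2$ intersect. Hence $V_1=1/32$.

All functions on this slice have degree at most two. An affine function supported on $E_2$ is a multiple of $\mathbf 1_{E_2}$, and its control variates vanish. The linear control variates, and all those built on $Y_1(1,1)$, are orthogonal to $\rho_A$. Thus
$$V_*=\tfrac1{32}\ \text{ if } s_2+t_1>d/2,\qquad V_*=\tfrac1{24}\ \text{ otherwise}.$$
The smoothness condition of QXLI falls in the second case.

## 6 Concluding Remarks

With dependent outcomes, an exposure mapping carries information that AIPW does not use, and Theorem 2 determines how much of it can be recovered. The results assume a fixed cluster size, bounded outcomes and specified smoothness indices. When $s_n=0$ we prove optimal risk and valid intervals, but not the exact normal limit. The batch sizes were chosen for the proofs, and we make no claim about finite-sample performance.

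## References

Abramsky, S. and Brandenburger, A. (2011). The sheaf-theoretic structure of non-locality and contextuality. *New J. Phys.* 13, 113036.

Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* 34, 277–301.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60, 567–596.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* 50, 30–40.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Lavenberg, S. S. and Welch, P. D. (1981). A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. *Management Sci.* 27, 322–335.

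Lee, C., Zeng, D. and Hudgens, M. G. (2022). Efficient nonparametric estimation of stochastic policy effects with clustered interference. arXiv:2212.10959.

Park, C. and Kang, H. (2021). A more efficient, doubly robust, nonparametric estimator of treatment effects in multilevel studies. arXiv:2110.07740.

Park, C. and Kang, H. (2022). Efficient semiparametric estimation of network treatment effects under partial interference. *Biometrika* 109, 1015–1031.

Park, Y. (2026). A design-based approach to testing and inference in (quasi-)experiments with spillovers. arXiv:2607.08640.

Qu, Z., Xiong, R., Liu, J. and Imbens, G. (2021). Semiparametric estimation of treatment effects in observational studies with heterogeneous partial interference. arXiv:2107.12420.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

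Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Sengupta, S., Imai, K. and Papadogeorgou, G. (2025). Low-rank covariate balancing estimators under interference. arXiv:2512.13944.

Young, E. and Shah, R. D. (2024). ROSE random forests for robust semiparametric efficient estimation. arXiv:2410.03471.

Zhang, Y. and Imai, K. (2023). Individualized policy evaluation and learning under clustered network interference. arXiv:2311.02467.

## Appendix A: Additional Results

**Notation.** The letter $C$ denotes a constant that may change between appearances. Let $P_z(\cdot\mid x)$ be the law of $Y$ given $(Z=z,X=x)$. For $S\subset\mathcal D$, let $\Pi_S$ send a signed measure on $[0,1]^{\mathcal D}$ to its image under the map that zeroes the coordinates outside $S$. Then $\Pi_S\Pi_{S'}=\Pi_{S\cap S'}$. Identities in $x$ hold almost everywhere.

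### A.1 Degree of an Exposure Event

**Lemma 1.** *If $\mathcal H_l$ contains a nonzero function that vanishes where $D_S=0$, then $D_S\in\mathcal H_l$.*

*Proof.* The hypothesis forces $l\ge1$. The event $\{D_S=1\}$ fixes a slice and the treatments of a set $A$ of units. Let type $\nu$ have $n_\nu^+$ treated and $n_\nu^-$ untreated units in this slice. Put
$$e_\nu=\min(|A\cap\mathcal I_\nu|,\,n_\nu^+,\,n_\nu^-),\qquad e=\sum_\nu e_\nu .$$

On the slice, $D_S$ is a product with one factor for each type. The factor for type $\nu$ is a product of $|A\cap\mathcal I_\nu|$ affine functions. It is also a sum of indicators of assignments within that type, each of which can be written with degree $n_\nu^+$ or with degree $n_\nu^-$. Hence $D_S$ has degree at most $e$.

Now let $a$ be the given function, with $a(z^0)\ne0$. In each type choose $e_\nu$ units of $A$. Pair them with distinct unchosen units of the same type and opposite treatment under $z^0$, which is possible because $e_\nu\le\min(n_\nu^+,n_\nu^-)$. Swapping treatments within any nonempty set of pairs stays in the slice but leaves $\{D_S=1\}$. On the resulting $e$-dimensional cube, $a$ is a nonzero multiple of a vertex indicator, so it has degree $e$. Therefore $l\ge e$. ∎

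### A.2 The Projection Residual

Write any of $g_{\rm lin},g_*,g_r$ as $\gamma(X)-\theta+\rho$, and put $\Delta_z(dw\mid x)=\rho(x,z,w)P_z(dw\mid x)$.

**Lemma 2.** *We have $E[\rho\mid Z,X]=0$ and $E[\rho^2\mid X]\le C$. The mean $\dot\mu_j=\int w_j\,d\Delta_z$ is the same for all $z$ with $j\in S(z)$, and $E\rho^2=E\sum_jc_j\dot\mu_j(X)$. Moreover,*
$$\sum_z\pi_zD_S(z)\{a(z)-u\}\,\Pi_S\Delta_z=0$$
*for $a\in\mathcal A_S$ in the case of $g_*$, and for every $a$ supported on $\{D_S=1\}$ in the case of $g_r$.*

*Proof.* Both $\rho_A$ and the control variates have conditional mean zero given $(Z,X)$, so $\rho$ does too. Each span is stable under multiplication by $\mathbf 1\{X\in B\}$. Hence $E[\rho^2\mid X]=E[\rho\rho_A\mid X]$, which gives the bound by Cauchy–Schwarz. Since $\Delta_z$ has mass zero,
$$E[\xi\rho]=E\Big[\mathbf 1\{X\in B\}\sum_z\pi_zD_S(z)\{a(z)-u\}\int f\,d\Delta_z\Big].\tag{3}$$
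Dyadic cubes determine integrable functions and monomials determine signed measures, so the stated identity follows. Taking $f=w_j$ and $a$ the indicator of one assignment shows that $\dot\mu_j$ does not depend on $z$. Finally, $E\rho^2=E[\rho\rho_A]=E\sum_jc_j\dot\mu_j$. ∎

### A.3 Decomposition of the Least Favorable Direction

The next lemma splits the direction associated with $g_*$ into two parts. The first stays in the model. The second is a sum of products of a propensity perturbation and an outcome perturbation.

**Lemma 3.** *Let $\Delta_z$ correspond to $g_*$. There are signed kernels $\Lambda_z$, a finite set $\mathcal L$, and for each $\zeta\in\mathcal L$ an observable set $S_\zeta$ with $|S_\zeta|\le r$, a nonzero vector $q_\zeta\perp\mathcal H_{l(|S_\zeta|)}$ and a signed kernel $\Gamma_\zeta$, such that*
$$\Delta_z=\Pi_{S(z)}\Lambda_z+\Theta_z/\pi_z,\qquad \Theta_z=\sum_{\zeta\in\mathcal L}q_\zeta(z)\,\Pi_{S(z)}\Gamma_\zeta .\tag{4}$$
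*They have the following properties.*

1. *$\Lambda_z$ has mass zero and coordinate means $\dot\mu_j$. For $|S|\le r$, $\Pi_S\Lambda_z$ does not depend on $z$.*
2. *$\Gamma_\zeta$ has mass zero and zero coordinate means, and $\Pi_S\Gamma_\zeta=0$ unless $S\supset S_\zeta$.*
3. *Each kernel is a finite combination of the $\Pi_S\Delta_{z'}$, with coefficients bounded in $x$.*

*Proof.* Put $F_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\Pi_{S'}$. By inclusion–exclusion, $\Pi_S=\sum_{S'\subset S}F_{S'}$. Also, $\Pi_{S'}F_S$ equals $F_S$ if $S\subset S'$ and is zero otherwise. Thus $\Delta_z=\sum_{\emptyset\ne S\subset S(z)}F_S\Delta_z$.

For observable $S$ with $|S|\le r$, define
$$\Lambda^S=p_S^{-1}\sum_z\pi_zD_S(z)F_S\Delta_z,\qquad R_z^S=\pi_z(F_S\Delta_z-\Lambda^S)\quad\text{for }D_S(z)=1 .$$
Applying $F_S$ to the identity in Lemma 2 gives $\sum_za(z)R_z^S=0$ for all $a\in\mathcal A_S$.

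Consider the restriction of $\mathcal H_{l(|S|)}^\perp$ to $\{D_S=1\}$. Its orthogonal complement, among functions on that set, is $\mathcal A_S$. Choose vectors $q_\zeta\in\mathcal H_{l(|S|)}^\perp$ whose restrictions form a basis of the restricted space, and set $S_\zeta=S$. Then $R_z^S=\sum_{\zeta:S_\zeta=S}q_\zeta(z)\Gamma_\zeta$, where each $\Gamma_\zeta$ is a fixed linear combination of the $R_z^S$. Finally, put
$$\Lambda_z=\sum_{S\text{ observable},\,|S|\le r}\Lambda^S+\sum_{S\subset S(z),\,|S|>r}F_S\Delta_z .$$

Identity (4) and properties 1–3 follow from the rule for $\Pi_{S'}F_S$. For the means, only the sets $S=\{j\}$ contribute. There $F_S\Delta_z$ has $j$th mean $\dot\mu_j$ for every $z$ with $D_j(z)=1$, so $\Lambda^S$ has mean $\dot\mu_j$ and $R_z^S$ has mean zero. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

**Step 1: $g_r$ is a gradient.** Let $P'\in\mathcal N_r$, and mark its nuisance functions with primes. With $\phi$ and $\xi$ computed at $P$,
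$$E'\phi=\theta(P')-\theta(P)+\sum_jc_jE'[(p_j'/p_j-1)(\mu_j'-\mu_j)],$$
$$E'\xi=E'[\mathbf 1\{X\in B\}D_S(u'-u)(v'-v)].$$
Conditional expectations of a bounded variable under $P$ and $P'$ differ in $L^2(P')$ by at most a constant times the Hellinger distance. By overlap, the product terms above are therefore of the order of the squared Hellinger distance.

Along a path that is differentiable in quadratic mean, it follows that $\phi$ is a gradient and that every $\xi$ is orthogonal to the score. Hence $g_r$ is a gradient.

**Step 2: $g_r$ is a score.** By Lemma 2, $\Pi_S\Delta_z$ is the same for all $z$ with $D_S(z)=1$, whenever $|S|\le r$. Let $N_\tau=\sum_{z}(P_{z}+\tau\Delta_{z})^-$ be the sum of the negative parts, and define
$$P_{z,\tau}=\frac{P_z+\tau\Delta_z+\Pi_{S(z)}N_\tau}{1+\|N_\tau\|}.$$
These are probability kernels that satisfy the restrictions of $\mathcal N_r$. Keep $\pi$ fixed and multiply the law of $X$ by $1+\tau(\gamma-\theta)$.

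Since $(1+\tau\rho)^-\le\tau^2\rho^2\mathbf 1\{|\tau\rho|>1\}$, we have $E\|N_\tau(\cdot\mid X)\|=o(\tau^2)$. The path is therefore within total variation $o(\tau^2)$ of the measure $\{1+\tau(\gamma-\theta)\}(1+\tau\rho)^+P$. Squared Hellinger distance is bounded by total variation, and $|\sqrt{(1+y)^+}-1|\le|y|$. Dominated convergence then shows that the path is differentiable in quadratic mean with score $g_r$.

A gradient that is also a score is the efficient influence function, and this path leaves $\pi$ unchanged. Finally, (3) applied to $\rho_A$ shows that $\rho_A\perp\mathcal C_r$ is equivalent to (2). ∎

### B.2 Proof of Theorem 2(a)

Fix $P'\in\mathcal P(L)$ within $\delta$ of $P$. Expectations and nuisance functions refer to $P'$ unless they carry a superscript $P$. All $o(1)$ terms are uniform in $P'$, and constants multiplying powers of $\delta$ do not depend on $L$.

Let $s_*>d/2$ be the smallest of $t_0$ and the numbers $s_{l(k)}+t_k$ with $l(k)\ge1$. Since $h^d=M^{-1+o(1)}$, we have $\sqrt M\,Kh^{s_*}\to0$.

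Each nuisance function $F\in\{p_j,\mu_j,u,v\}$ is a bounded ratio of two marginal densities on $[0,1]^d$, with a possibly signed numerator and a denominator at least $c_0^2$. Hence, with $\bar F$ the cellwise average of $F^P$,
$$\int(F-F^P)^2\le C\delta,\qquad \int(F-\bar F)^2\le C\delta+o(1).\tag{5}$$

**Step 1: the initial estimator.** Fix $j$ and write $D_c=D_j(Z_c)$. In a cell $E$, let $R(x)$ be the vector of monomials in the rescaled coordinates, and put $G_E=\sum_{X_c\in E}D_cR(X_c)R(X_c)^\top$.

By Assumption 1 and Bernstein's inequality, with probability at least $1-CNe^{-\log^2N/C}$ every cell contains at most $CNh^d$ clusters and satisfies $G_E\succeq Nh^dI/C$. On this event define
$$\omega_c=R(X_c)^\top G_E^{-1}\sum_{X_{c'}\in E}R(X_{c'})\qquad(X_c\in E),$$
and otherwise put $\omega_c=0$. The weights are bounded, and on this event $\tilde\psi_j=N^{-1}\sum_cD_c\omega_cW_{c,j}$. The weights $D_c\omega_c$ reproduce the batch mean of every cellwise polynomial. Taylor approximation of $\mu_j$ therefore gives
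$$\tilde\psi_j=\frac1N\sum_c\mu_j(X_c)+\frac1N\sum_cD_c\omega_c\{W_{c,j}-\mu_j(X_c)\}+O(h^{t_0}),\tag{6}$$
apart from an error $O(N)$ on the exceptional event. Given all $(X_c,Z_c)$, the terms of the second sum are independent, bounded and centered.

Let $w_E=\sum_{X_c\in E}R(X_c)(1-D_c/\bar p_j)$. Outside the exceptional event,
$$\sum_{X_c\in E}D_c(\omega_c-1/\bar p_j)^2=w_E^\top G_E^{-1}w_E .$$
Also,
$$E|w_E|^2\le CNh^d+CN^2h^d\int_E(p_j-\bar p_j)^2 .$$
Summing over cells and using (5) gives $E[N^{-1}\sum_cD_c(\omega_c-1/p_j)^2]\le C\delta+o(1)$. Thus $\tilde\theta$ has bias $O(h^{t_0})$, the fourth moment of $\sqrt N(\tilde\theta-\theta)$ is bounded, and
$$N\,E\Big(\tilde\theta-\theta-N^{-1}\sum_c\phi(O_c)\Big)^2\le C\delta+o(1).\tag{7}$$

**Step 2: the control variates.** Let $\mathbf u$ and $\mathbf v$ stack $u(X_c)$ and $v(X_c)$, and put $\tilde{\mathbf a}=\mathbf a-\mathbf u$ and $\tilde{\mathbf f}=\mathbf f-\mathbf v$. Let $\mathcal G$ be generated by all $(X_c,D_S(Z_c))$. The entries of $\tilde{\mathbf a}$ are independent and centered given $\mathcal G$. The entries of $\tilde{\mathbf f}$ are independent and centered given all $(X_c,Z_c)$. We have
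$$NC_i=\mathbf u^\top(I-H)\mathbf v+\tilde{\mathbf a}^\top(I-H)\mathbf v+\mathbf a^\top(I-H)\tilde{\mathbf f}.\tag{8}$$

For a linear control variate, $u$ is bounded and $v$ has smoothness $t_0$. For any other admissible control variate, Lemma 1 shows that both $a$ and $D_S$ lie in $\mathcal H_{l(k)}$, where $k=|S|$. The ratio $u$ then has smoothness $s_{l(k)}$, and $v$ has smoothness $t_k$. In both cases $I-H$ annihilates cellwise Taylor polynomials, so the first term of (8) is at most
$$\|(I-H)\mathbf u\|\,\|(I-H)\mathbf v\|\le CNh^{s_*}.$$

The other two terms are conditionally centered sums whose coefficient vectors have norm at most $\sqrt N$. Hence $|EC_i|\le Ch^{s_*}$ and $E(\sqrt NC_i)^4\le C$, uniformly in $i$.

Next, $\sum_c\xi_i(O_c)=\tilde{\mathbf a}^\top\tilde{\mathbf f}$, and so
$$NC_i-\sum_c\xi_i(O_c)=\mathbf u^\top(I-H)\mathbf v+\tilde{\mathbf a}^\top(I-H)\mathbf v+\mathbf u^\top(I-H)\tilde{\mathbf f}-\tilde{\mathbf a}^\top H\tilde{\mathbf f}.$$
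The last term has second moment at most $C\,E\,{\rm tr}H\le Ch^{-d}=o(N)$. The middle terms are controlled by (5). For each fixed $i$,
$$N\,E\Big(C_i-N^{-1}\sum_c\xi_i(O_c)\Big)^2\le C\delta+o(1).\tag{9}$$

**Step 3: the coefficients.** Let $\sigma^2(b)=N\,{\rm Var}\,\tilde\theta(b)$. By the fourth moment bounds, each entry of the normalized sample covariance matrix from the first $K^7$ batches has mean squared error $O(K^{-7})$. The largest entrywise error thus has expectation $O(K^{-5/2})$. It follows that
$$E\Big[\sigma^2(\hat b)-\min_{\|b\|_1\le K}\sigma^2(b)\Big]\le CK^{-1/2}.$$

For any fixed, finitely supported $b$, the bounds (5), (7) and (9) give
$$\sigma(b)\le\Big\|\phi^P-\sum_ib_i\xi_i^P\Big\|_{L^2(P)}+C_b\sqrt\delta+o(1).$$
The remaining batches are independent of $\hat b$ and contain $M(1-o(1))$ clusters. Hence
$$M\,E(\hat\theta-\theta)^2\le(1+o(1))E\sigma^2(\hat b)+CMK^2h^{2s_*}.$$
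Let $M\to\infty$, then $\delta\to0$, and take the infimum over $b$. ∎

### B.3 Proof of Theorem 2(b)

Assume $V_*>0$. Let $Q_z(\cdot\mid x)$ be the law of $W$ given $(Z=z,X=x)$, and use the objects of Lemma 3. For a signed measure $\Gamma$ and a positive measure $Q$, define
$$\mathsf I(\Gamma,Q)=\sup_{f\text{ bounded}}\Big\{2\int f\,d\Gamma-\int f^2\,dQ\Big\}.$$
This equals $\int(d\Gamma/dQ)^2dQ$ when $\Gamma\ll Q$. It is jointly convex, decreases in $Q$, and decreases under $\Pi_S$. Its square root is subadditive in $\Gamma$. Put $\iota_z=\mathsf I(\Delta_z,P_z)$. These functions of $x$ are bounded, and $E\sum_z\pi_z\iota_z=E\rho^2$.

**Step 1: a nearby law that admits the perturbations.** Let $\Xi_0$ be the average of $\Pi_SP_z$ over all $z$ and all $S\subset S(z)$. Let $\Xi_1$ be a probability kernel with $C\,\Xi_1\ge\sum_{z}\sum_{S\subset S(z)}\Pi_S|\Delta_z|$. By property 3 of Lemma 3,
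$$|\Lambda_z|,\,|\Gamma_\zeta|\le C\,\Xi_1,\qquad \mathsf I(\Theta_z,\Pi_{S(z)}\Xi_0)\le C .$$
The kernel $\Xi_0$ satisfies the outcome bounds of Assumption 3 with radius $L_0$.

For a smooth probability density $k_0$ supported inside $(0,1)^d$, define
$$\mathcal T_\varepsilon F(x)=\int F((1-\varepsilon)x+\varepsilon y)\,k_0(y)\,dy .$$
This operator does not increase Hölder norms, and it maps bounded functions to smooth ones. It converges to the identity in $L^1$. For $0<\eta_1\le\eta_0<1/4$, set
$$\bar Q_z=\mathcal T_\varepsilon\{(1-\eta_0-\eta_1)Q_z+\eta_0\Xi_0+\eta_1\Xi_1\},\qquad \bar P_z=\Pi_{S(z)}\bar Q_z .$$
These kernels satisfy Assumption 2. Their Hölder norms are at most $L_0+C_\varepsilon\eta_1$. By domination, $\int\|\mathcal T_\varepsilon P_z-P_z\|\,dx\to0$, so the law built from $(f_X,\pi,\bar P_z)$ tends to $P$ in total variation as $\eta_0,\varepsilon\to0$.

Put $G_z=\Pi_{S(z)}\mathcal T_\varepsilon\Lambda_z+(\mathcal T_\varepsilon\Theta_z)/\pi_z$. By (4),
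$$G_z(x)-\mathcal T_\varepsilon\Delta_z(x)=\mathcal T_\varepsilon\big[\{1/\pi_z(x)-1/\pi_z(\cdot)\}\Theta_z(\cdot)\big](x).$$
Convexity and subadditivity give
$$\mathsf I(G_z,\bar P_z)^{1/2}\le\Big(\frac{\mathcal T_\varepsilon\iota_z}{1-2\eta_0}\Big)^{1/2}+\Big(\frac C{\eta_0}\mathcal T_\varepsilon[\{\pi_z(\cdot)-\pi_z(x)\}^2](x)\Big)^{1/2}.$$
The second term tends to zero in $L^2$ as $\varepsilon\to0$. Define $\bar{\mathsf I}=E\sum_z\pi_z\mathsf I(G_z,\bar P_z)$. Choose $\eta_0$ small, then $\varepsilon$, then $\eta_1$. In this way we can arrange that:

- the new law is within $\delta/2$ of $P$;
- its Hölder norms exceed $L_0$ by as little as we wish;
- $\bar{\mathsf I}$ exceeds $E\rho^2$ by as little as we wish.

Constants below may depend on these three choices.

**Step 2: the perturbed laws.** Fix $\bar\tau$ large and $\kappa,\eta_2$ small, and let $|\tau|\le\tau_M=\bar\tau/\sqrt M$. Partition $[0,1]^d$ into cells of side $h=1/\lceil(M/\kappa)^{1/d}\rceil$. Let $\psi$ be a smooth function with values in $[0,1]$, supported inside the unit cube, that equals one outside a set of volume $\eta_2$. Write $\psi_E$ for its rescaling to cell $E$.

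Give the cells independent uniform labels $(\lambda,\zeta)\in\{\pm1\}\times\mathcal L$. Multiply $f_X$ by $1+\tau(\gamma-\theta)$, and for $x\in E$ define
$$\pi_z^\tau=\pi_z+\lambda\alpha_\zeta\psi_Eq_\zeta(z),\qquad Q_z^\tau=\bar Q_z+\tau\mathcal T_\varepsilon\Lambda_z+\lambda\beta_\zeta\psi_E|\mathcal L|\,\mathcal T_\varepsilon\Gamma_\zeta ,$$
where $\alpha_\zeta\beta_\zeta=\tau$. If $\mathcal L$ is empty, omit the oscillating terms.

To choose the amplitudes, let $k=|S_\zeta|$. Since $q_\zeta\ne0$, we have $l(k)<n$. Put $s=s_{l(k)+1}$ and $t=t_k$, so that $s+t\le d/2$. Take $\bar\alpha=\omega_1h^s$ and $\bar\beta=\omega_2h^t$ with $\bar\alpha\bar\beta=\tau_M$.

- If $s+t<d/2$, take $\omega_1=\omega_2$. Both tend to zero.
- If $s+t=d/2$, the product $\omega_1\omega_2$ is bounded and one of $s,t$ is positive. Let the factor attached to the other index be a small constant.

In both cases $m_\zeta=\max(\bar\alpha,\bar\beta)$ is eventually as small as we wish. Hold the larger amplitude fixed at $m_\zeta$, and set the other equal to $\tau/m_\zeta$. Then $|\alpha_\zeta|\le\bar\alpha$ and $|\beta_\zeta|\le\bar\beta$.

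We check that these laws belong to the model. Each $q_\zeta$ sums to zero, and the signed kernels have mass zero and are dominated by $C\bar Q_z$. So for large $M$ we obtain probability laws within $\delta$ of $P$ that satisfy Assumption 1. Assumption 2 follows from property 1 of Lemma 3.

The propensity oscillation changes $p_S$ only if $|S|>l(k)$, and it adds $O(\omega_1)$ to the relevant Hölder norms. The outcome oscillation changes no mean and no marginal of order below $k$, and it adds $O(\omega_2)$ to the relevant norms. Thus the laws lie in $\mathcal P(L)$ for some fixed $L$, and for every $L>L_0$ when no equality $s+t=d/2$ occurs. If $s_1+t_r>d/2$, then every $l(k)\ge1$, and the $p_j$ are unchanged.

The estimand does not depend on the labels. It is a quadratic function $\theta(\tau)$, with
$$\theta'(0)=E[(\gamma-\theta)\bar\gamma]+E\sum_jc_j\mathcal T_\varepsilon\dot\mu_j ,$$
where $\bar\gamma$ is $\gamma$ computed under $\bar Q_z$. By Lemma 2, $\theta'(0)\to{\rm Var}\,\gamma(X)+E\rho^2=V_*$ as $\eta_0,\varepsilon\to0$.

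**Step 3: information in the mixture.** Average the law of the sample over the labels. Given the covariates, different cells are independent. Relative to $\pi_z\bar P_z$, the conditional likelihood of one cluster is
$$(1+\lambda\alpha_\zeta A)(1+\tau B_1+\lambda\beta_\zeta B_2)=\ell_0+\lambda\ell_1 ,$$
where the functions
$$A=\frac{\psi_Eq_\zeta(z)}{\pi_z},\qquad B_1=\frac{d\,\Pi_{S(z)}\mathcal T_\varepsilon\Lambda_z}{d\bar P_z},\qquad B_2=\psi_E|\mathcal L|\frac{d\,\Pi_{S(z)}\mathcal T_\varepsilon\Gamma_\zeta}{d\bar P_z}$$
are bounded. Explicitly,
$$\ell_0=1+\tau(B_1+AB_2),\qquad \ell_1=\alpha_\zeta A+\beta_\zeta B_2+\tau\alpha_\zeta AB_1 .$$
Hence $|\partial_\tau\ell_0|\le C$, $|\ell_1|\le Cm_\zeta$ and $|\partial_\tau\ell_1|\le C/m_\zeta$.

In a cell containing one cluster, the mixture likelihood is the average of $\ell_0$ over $\zeta$. Where $\psi_E=1$, it equals $1+\tau\,dG_z/d\bar P_z$. These cells contribute at most $M(\bar{\mathsf I}+C\eta_2+o(1))$ to the Fisher information.

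In a cell containing $\nu\ge2$ clusters, averaging over $\lambda$ keeps only products with an even number of factors $\ell_1$. If one such factor is differentiated, a second one cancels the $1/m_\zeta$. The derivative of the mixture likelihood is therefore at most $C^\nu$, while the likelihood itself is at least $2^{-\nu}$. These cells contribute at most
$$h^{-d}\sum_{\nu\ge2}\frac{(CMh^d)^\nu}{\nu!}\le C\kappa M .$$
Adding the information in the covariates gives, uniformly in $|\tau|\le\tau_M$,
$$\mathsf I_M(\tau)\le M\{{\rm Var}\,\gamma(X)+\bar{\mathsf I}+C\eta_2+C\kappa+o(1)\},$$
where $C$ does not depend on $\bar\tau$, $\kappa$ or $\eta_2$.

**Step 4: conclusion.** We use the van Trees inequality (Gill and Levit, 1995). For a continuously differentiable prior density $w$ that vanishes at the endpoints, it states that
$$\int E_\tau\{\check\theta-\theta(\tau)\}^2w\,d\tau\ \ge\ \frac{(\int\theta'w\,d\tau)^2}{\int\mathsf I_Mw\,d\tau+\int (w')^2/w\,d\tau}.$$
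Its regularity conditions hold because the mixture likelihood is a polynomial in $\tau$, bounded away from zero and infinity. A cosine-squared prior on $[-\tau_M,\tau_M]$ has information $CM/\bar\tau^2$. The maximal risk dominates the Bayes risk of the mixture, so
$$\liminf_{M\to\infty}\inf_{\check\theta}\mathcal R_M\ge\frac{\theta'(0)^2}{{\rm Var}\,\gamma(X)+\bar{\mathsf I}+C(\eta_2+\kappa+\bar\tau^{-2})}.$$
Let $\bar\tau\to\infty$ and $\kappa,\eta_2\to0$, and then refine the choices in Step 1. The right side can be made at least $V_*$ minus any prescribed positive amount. ∎

### B.4 Proof of Theorem 3

**Coverage.** Condition on $\hat b$. The remaining batches are i.i.d., their number is of order $K^8$, and the centered variable $\sqrt N\{\tilde\theta(\hat b)-E\tilde\theta(\hat b)\}$ has fourth moment $O(K^4)$. Hence
$$E|\hat V-\sigma^2(\hat b)|\le CK^{-2}.$$
The conditional bias of $\sqrt M\hat\theta$ is smaller than a negative power of $M$.

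If $\sigma^2(\hat b)\ge K^{-1/2}$, the Berry–Esseen error is $O(K^{-1/4})$ and $\hat V/\sigma^2(\hat b)\to1$ in probability. If $\sigma^2(\hat b)<K^{-1/2}$, Chebyshev's inequality bounds the noncoverage probability by $O(K^{-1/4})$. All these bounds are uniform over $\mathcal P(L)$. Step 3 of Appendix B.2, with $P'=P$, gives $\hat V\le V_*+o_P(1)$.

**Asymptotic linearity.** Suppose $s_n>0$, and let $\bar g$ be the batch mean of $g_*=\gamma-\theta+\rho$. By (7), $N\,{\rm Cov}(\tilde\theta,\bar g)\to E[\phi g_*]=V_*$.

We next bound $N\,{\rm Cov}(C_i,\bar g)$ using the three terms of (8). The first contributes $O(\sqrt Nh^{s_*})$. The second is uncorrelated with $\bar g$, because it is a function of the $(X_c,Z_c)$ and is centered given $\mathcal G$. The third contributes
$$N^{-1}E[\mathbf a^\top(I-H)\dot{\mathbf v}],\qquad \dot v_c=E[\tilde f_c\,\rho(O_c)\mid X_c,Z_c],$$
and $\dot v_c$ is bounded by Lemma 2. Since $E[\xi_i\rho\mid X]=0$, the variables $a_c$ and $\dot v_c$ are uncorrelated given $\mathcal G$. This contribution therefore equals $N^{-1}E[\mathbf u^\top(I-H)E(\dot{\mathbf v}\mid\mathcal G)]$, which is $O(h^{s_n})$.

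Since $K(\sqrt Nh^{s_*}+h^{s_n})\to0$, we have, uniformly in $\|b\|_1\le K$,
$$0\le N\,{\rm Var}\{\tilde\theta(b)-\bar g\}=\sigma^2(b)-V_*+o(1).$$
Appendix B.2 gives $\limsup E\sigma^2(\hat b)\le V_*$. Hence $\sigma^2(\hat b)\to V_*$ in $L^1$, and the variance in the last display tends to zero in $L^1$ at $b=\hat b$.

Averaging over the remaining batches gives the expansion in Theorem 3, because the bias is negligible and only $o(M)$ clusters are left out. The central limit theorem and the bound on $\hat V-\sigma^2(\hat b)$ complete the proof. ∎
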